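# Detecting changes in the mean of Gaussian random fields under arbitrary stationary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the jumps of a piecewise constant mean on a grid of side $n$ must be to be told apart from stationary Gaussian noise with unknown covariance. The change regions may have any shape, and their total boundary $L$ may range from a large constant to a small multiple of $n$. They are assumed to cover at least a fixed fraction of the grid, with level differences of comparable size. We construct a test from fourth cumulants of nested block contrasts that keeps its level in finite samples under every stationary Gaussian field. In the plane, if the true spectral density is bounded away from zero and infinity, it detects jumps of order $L^{3/4}/n$. No test with the same validity achieves a smaller order, whereas $L^{1/2}/n$ suffices for known white noise. The test is also rate optimal in every dimension $d$ and for spectral densities of order $|\omega|^{-\beta}$ with $0\le\beta<\min(1,3d/4)$. When the covariances satisfy a known polynomial summability bound, we find the optimal rate as well; it has three regimes. For non-Gaussian fields with summable cumulants up to order eight and positive long-run variance, the guarantees of the test hold asymptotically if $L\to\infty$ and $L=o(n^{4/7})$.

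## 1. Introduction

A patchy image admits two explanations. Its mean may differ between regions, as in a partly cleared forest, or its mean may be constant while the noise is spatially correlated. We ask when the two can be distinguished in the model

$$X_i=\mu_i+Y_i,\qquad i\in I=\{0,\dots,n-1\}^d,\tag{1}$$

where $\mu$ is deterministic and $(Y_i)_{i\in\mathbb Z^d}$ is a centred stationary field with unknown covariance.

Görz and Fried (2025), building on Schmidt (2024), test constancy of $\mu$ by comparing block means. For independent noise they prove consistency against regions of any shape with finite boundary length. For dependent noise they discard observations if the range of dependence is known, and otherwise de-correlate the data. De-correlation is assessed by simulation, where it sometimes exceeds the level and shows the non-monotonic power described by Crainiceanu and Vogelsang (2007). This leaves open what any method can achieve when the dependence is unknown.

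Other work also restricts the dependence. Kirch et al. (2025) scan $M$-dependent fields, Bonnerjee et al. (2026) localize patches under dependence conditions, and Chan (2022) estimates the long-run variance of a weakly dependent series with many jumps. Enikeeva et al. (2020) and Keshavarz et al. (2018) give minimax results for a single bump or jump in a Gaussian process. For many blocks or clusters with a short boundary, Kou and Walther (2022) and Sharpnack et al. (2016) assume independent noise. It is known that level shifts can imitate long memory (Diebold and Inoue, 2001; Berkes et al., 2006), and that validity over large classes of covariances can destroy the power of standard tests (Preinerstorfer and Pötscher, 2016).

Our approach uses fourth cumulants of block contrasts. Wavelet kurtosis is an established tool for finding non-Gaussian features in cosmological images (Forni and Aghanim, 1999). The closest theoretical result we know is that of Donoho and Jin, reported in Jin et al. (2005). For $K$ i.i.d. standardized coefficients with a symmetric non-Gaussian component having eight moments, kurtosis is optimal and detects a variance share of order $K^{-1/4}$. The same exponent appears below. Our problem differs in that the signal is a deterministic set of regions, the coefficients are arbitrarily dependent, and a lower bound must imitate an exactly stationary field. The idea of studentizing kurtosis by fourth powers of sample autocovariances is taken from Lobato and Velasco (2004).

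We obtain a test that is valid for all stationary Gaussian fields, together with matching bounds on the detectable jump size for the signal and noise classes of Section 2. To our knowledge, these are the first minimax rates for change regions of arbitrary shape and growing boundary under unknown dependence.

Section 2 states the assumptions and main results. Section 3 introduces the test and proves its level and power, and Section 4 contains the lower bounds. Section 5 treats known covariance decay, unknown boundary length and non-Gaussian data. Section 6 summarizes.

## 2. Data situation and main results

Let $N=n^d$. Two sites are neighbours if their $\ell_1$-distance is one. Fix $0<a\le2^{-d-2}$ and $B\ge2$.

**Assumption 1.** Under the alternative, $\mu$ belongs to the class $\mathcal M(L,h)$ defined by the following conditions.

(a) At most $Ln^{d-1}$ pairs of neighbours carry different values of $\mu$.

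(b) No value is taken at more than $(1-a)N$ sites.

(c) For some $g\ge h$, any two distinct values of $\mu$ differ by at least $g$ and at most $Bg$.

For $d=1$, $L$ bounds the number of change points. For $d=2$, it bounds the length of the pixel boundary after rescaling the image to the unit square. The number and shape of the regions are otherwise unrestricted. The class grows as $a$ decreases or $B$ increases, so the restrictions on $a$ and $B$ matter only for the lower bounds.

The hypothesis $\mathbb H_0$ is that $\mu$ is constant. We write $\gamma$ for the autocovariance of $Y$ and $f$ for its spectral density, if it has one. Integrals over $[-\pi,\pi]^d$ use normalized Lebesgue measure, so standard white noise has $f=1$.

Let $\mathcal G$ be the class of **all** centred stationary Gaussian fields on $\mathbb Z^d$. A test has level $\alpha$ on a class if it rejects with probability at most $\alpha$ for every constant $\mu$ and every $Y$ in that class. Put

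$$\rho_\beta=(L/n)^{(d-\beta)/2}\,L^{-d/8}.$$

**Theorem 1.** Let $0<\alpha<1/4$, $R\ge1$ and $0\le\beta<\min(1,3d/4)$. There is a constant $C=C(d,a,B,\alpha,\beta,R)$ such that the following holds for $C\le L\le n/C$.

(i) The test of Section 3, which does not depend on $\beta$ or $R$, has level $\alpha$ on $\mathcal G$. If $Y\in\mathcal G$ has spectral density $f(\omega)\le R|\omega|^{-\beta}$, its power is at least $1-\alpha$ for all $\mu\in\mathcal M(L,C\rho_\beta)$.

(ii) Let $Y\in\mathcal G$ have spectral density $f(\omega)\ge|\omega|^{-\beta}/R$. Under this noise, every test with level $\alpha$ on $\mathcal G$ has power at most $2\alpha$ for some $\mu\in\mathcal M(L,\rho_\beta/C)$.

For $\beta=0$ the threshold is $L^{3/8}/\sqrt n$ on the line and $L^{3/4}/n$ in the plane. The guarantee in (i) covers all larger jumps, so the power cannot fall below $1-\alpha$ again as the jumps grow.

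The next result shows how much prior knowledge helps. For $s\ge0$, let

$$\mathcal G_s(R)=\Big\{Y\in\mathcal G:\sum_v(1+|v|_\infty)^s|\gamma(v)|\le R\Big\},$$

$$\tilde\rho_s^{\,2}=(L/n)^d\Big[L^{-d/2}+\min\big\{(L/n)^s,L^{-d/4}\big\}\Big].$$

**Theorem 2.** Let $0<\alpha<1/4$, $R\ge2$ and $s\ge0$. There is a constant $C=C(d,a,B,\alpha,s,R)$ such that the following holds for $C\le L\le n/C$.

(i) Some test has level $\alpha$ on $\mathcal G_s(R)$ and power at least $1-\alpha$ for all $Y\in\mathcal G_s(R)$ and $\mu\in\mathcal M(L,C\tilde\rho_s)$.

(ii) Every test with level $\alpha$ on $\mathcal G_s(R)$ has power at most $2\alpha$ for some $\mu\in\mathcal M(L,\tilde\rho_s/C)$ in standard white noise.

For $d=2$ and $s>0$, this gives three regimes.

| Boundary length | Order of the detectable jump |
|---|---|
| $L\le n^{s/(s+1)}$ | $L^{1/2}/n$, as for known white noise |
| $n^{s/(s+1)}\le L\le n^{2s/(2s+1)}$ | $(L/n)^{1+s/2}$ |
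| $L\ge n^{2s/(2s+1)}$ | $L^{3/4}/n$, as with no knowledge of the covariance |

One might hope to avoid the loss by requiring the level only asymptotically, separately for each field with summable covariances. This is impossible for any procedure, including those based on de-correlation.

**Theorem 3.** Let $L=L_n\to\infty$, $L_n\le n$ and $h_n=o(\rho_0)$. Suppose that the minimal power of a sequence of tests over $\mathcal M(L_n,h_n)$ tends to one for each fixed $Y\in\mathcal G$ with finite range of dependence. Then there is a single $Y\in\mathcal G$, with $\sum_v|\gamma(v)|\le2$ and $1\le f\le2$, for which the rejection probability at $\mu=0$ has limit superior one.

**Remark 4.** Smooth trends are excluded from Assumption 1 for a reason. For independent standard normal $\xi_1,\xi_2$, the field $(t/\omega)(\xi_1\sin\omega i_1+\xi_2\cos\omega i_1)$ belongs to $\mathcal G$. Up to an additive constant, it tends to $t\xi_1i_1$ as $\omega\to0$. Consider a test that is invariant under adding constants and has level $\alpha$ on $\mathcal G$. In white noise, its average power against linear trends with $\mathcal N(0,t^2)$ slope is therefore at most $\alpha$, however large $t$ is.

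Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed parameters of the statement being proved, and never on $n$, $L$, $h$ or $\mu$.

## 3. A kurtosis-based test

Let $n\ge32$, and let $m=2^J$ satisfy $n/8<m\le n/4$. Put $Q_l=\{0,\dots,l-1\}^d$, and write $\bar X_l(x)$ for the mean of $X$ over the block $x+Q_l$.

We weight the blocks as follows. Take $x_J$ uniform on $\{0,\dots,n-m\}^d$ and, independently, $b_0,\dots,b_{J-1}$ i.i.d. uniform on $\{0,1\}^d$. Set $x_j=x_{j+1}+2^jb_j$, and let $\pi_j$ be the probability mass function of $x_j$. The blocks $x_j+Q_{2^j}$ are nested subsets of $I$. The test uses only the deterministic weights $\pi_j$.

For $0\le j<J$ and $b\in\{0,1\}^d$, compare a sub-block with its parent block:

$$Z_{j,b}(x)=\bar X_{2^j}(x+2^jb)-\bar X_{2^{j+1}}(x).$$

Writing $Z=Z_{j,b}$ and $\pi=\pi_{j+1}$, define

$$\hat k_{j,b}=\Big[\sum_x\pi(x)Z(x)^4-3\Big(\sum_x\pi(x)Z(x)^2\Big)^2\Big]_+^{1/2},$$

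$$\hat r(v)=\sum_x\sqrt{\pi(x)\pi(x+v)}\,Z(x)Z(x+v),\qquad \hat u_{j,b}=\Big(\frac1N\sum_v\hat r(v)^4\Big)^{1/4}.$$

Given a finest scale $1\le j_0<J$, let

$$A_t=\sum_{j=j_0}^t\sum_b\hat k_{j,b},\qquad U_t=\sum_{j=j_0}^t\sum_b\hat u_{j,b},\qquad 
T^{Kur}=\max_{j_0\le t<J}\frac{A_t}{U_t^{3/4}\,U_{J-1}^{1/4}},$$

with $0/0=0$. The statistic is invariant under affine changes of the measurement scale. It can be computed in $O(N\log^2N)$ operations with the fast Fourier transform.

**Theorem 5.** There is $C_d\ge1$, depending only on $d$, such that under $\mathbb H_0$, for every $Y\in\mathcal G$, every $j_0$ and every $z>0$,

$$\mathrm P(T^{Kur}>z)\le C_d\,z^{-1/3}.$$

### 3.1. Notation

Fix $(j,b)$ and write $Z=\theta+\zeta$, where $\theta$ comes from $\mu$ and $\zeta$ from $Y$. The field $\zeta$ is stationary, and we denote its autocovariance by $r$. Put

$$p_2=\sum_x\pi(x)\theta(x)^2,\qquad p_4=\Big(\sum_x\pi(x)\theta(x)^4\Big)^{1/2},\qquad \tau(v)=\sum_x\sqrt{\pi(x)\pi(x+v)},$$

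$$\nu=\Big(\sum_{x,y}\pi(x)\pi(y)r(x-y)^4\Big)^{1/4},\qquad u=\Big(\frac1N\sum_v r(v)^4\tau(v)^4\Big)^{1/4}.$$

The indices $(j,b)$ are suppressed unless needed. The total noise level is $\Lambda=\sum_{j=j_0}^{J-1}\sum_b\nu_{j,b}$.

**Lemma 6.** The following bounds hold.

(a) $\pi_j(x)\le2^d/N$ for all $j$ and $x$.

(b) $\pi_{j+1}(x)\le4^d\pi_j(x+2^{j-1}e)$ for $1\le j<J$ and $e\in\{0,1,2\}^d$.

(c) $u\le\nu\le Cu$, where $C$ depends only on $d$.

The proof is in the appendix.

Let $H_i$ be the monic Hermite polynomials for the variance $r(0)$, and put $W_i=\sum_x\pi(x)H_i(Z(x))$. Expanding $H_2$ and $H_4$ gives

$$\hat k^2=(W_4-3W_2^2)_+,\qquad W_2=\hat r(0)-r(0).\tag{2}$$

### 3.2. Motivation

Regions of width $w\asymp n/L$ have the same effect on second moments as a small bump in the spectral density at frequencies of order $1/w$. Second moments therefore cannot separate the two explanations. A contrast between small blocks, however, vanishes inside a region and is large at its boundary. This creates a positive fourth cumulant, which no stationary Gaussian field has.

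Two difficulties remain. The relevant scale depends on $\mu$, and the evidence may be spread thinly over many scales. Summing over scales handles the second problem. The exponents $3/4$ and $1/4$ let us maximize over the last scale without a logarithmic loss.

### 3.3. Proof of Theorem 5

Under $\mathbb H_0$ we have $\theta=0$. For Gaussian $\zeta$,

$$\mathrm E\,H_i(\zeta(x))H_i(\zeta(y))=i!\,r(x-y)^i.\tag{3}$$

Thus $\mathrm EW_4^2=24\nu^4$. By (2) and Lemma 6(c), $\mathrm E\hat k\le Cu$. With $D_t=\sum_{j=j_0}^t\sum_bu_{j,b}$, we obtain

$$\mathrm EA_t\le CD_t.\tag{4}$$

Next we bound $U_t$ from below. If $u>0$, Hölder's inequality gives

$$\hat u\ge F:=\frac1{Nu^3}\sum_v r(v)^3\tau(v)^3\,\hat r(v).$$

If $u=0$, put $F=0$. Both $r$ and $\tau$ are positive semidefinite functions, and hence so is $r^3\tau^3$. Therefore $F$ is a nonnegative quadratic form in $Y$. Since $\mathrm E\hat r=r\tau$, its mean is $u$.

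It follows that $U_t$ dominates a nonnegative Gaussian quadratic form with mean $D_t$. If $D_t>0$, this form is distributed as $D_t\sum_i\lambda_i\xi_i^2$, with independent standard normal $\xi_i$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Markov's inequality applied to $\exp(-\sum_i\lambda_i\xi_i^2/(2x))$ yields

$$\mathrm P(U_t\le xD_t)\le e^{1/2}\prod_i(1+\lambda_i/x)^{-1/2}\le\sqrt{ex},\qquad x>0.\tag{5}$$

Indices with $D_t=0$ have $A_t=0$ almost surely and can be ignored. Put $D=D_{J-1}$, and group the other indices according to

$$2^{-k-1}D<D_t\le2^{-k}D,\qquad k=0,1,\dots$$

Apply (4) to the last index of a nonempty group, and (5) to its first index and to $J-1$. Since $A_t$ and $U_t$ are nondecreasing, with probability at least $1-C/y$ we have, throughout the group,

$$A_t\le y2^{-k}D,\qquad U_t\ge y^{-2}2^{-k-1}D,\qquad U_{J-1}\ge y^{-2}D.$$

The ratios in this group are then at most $2y^32^{-k/4}$. Choose $y=(z2^{k/4}/2)^{1/3}$ and sum the failure probabilities over $k$. The sum is at most $Cz^{-1/3}$. $\square$

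### 3.4. Consistency under the alternative

**Theorem 7.** There is $c_0=c_0(d,a,B)>0$ with the following property. Let $Y\in\mathcal G$, $L\ge1$, $z\ge1$, $0<\alpha<1$ and $\varepsilon=c_0(\alpha/z)^4$. If

$$2\le2^{j_0}\le\varepsilon n/L\qquad\text{and}\qquad\Lambda\le\varepsilon h^2,$$

then $\mathrm P(T^{Kur}>z)\ge1-\alpha$ for every $\mu\in\mathcal M(L,h)$.

The main step is deterministic. It shows that no arrangement of the regions can hide their kurtosis.

**Proposition 8.** There are $c,C>0$, depending only on $d,a,B$, such that the following holds. Let $L\ge1$, $\varepsilon\le c$ and $2\le2^{j_0}\le\varepsilon n/L$. Let $\mu\in\mathcal M(L,h)$, with $g$ as in Assumption 1. Then, for some $j_0\le t<J$,

$$\sum_{j=j_0}^t\sum_bp_4\ge c\sqrt\varepsilon\,g^2,\qquad\sum_{j=j_0}^t\sum_bp_2\le C\varepsilon g^2,\qquad\sum_{j=j_0}^{J-1}\sum_bp_2\le Cg^2.$$

*Proof.* Rescale so that $g=1$. For $S\subset I$, the variance of $\mu$ over $S$ is

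$$V(S)=\frac1{2|S|^2}\sum_{y,y'\in S}(\mu_y-\mu_{y'})^2.$$

Let $M_j$ be the mean of $\mu$ over the random block $x_j+Q_{2^j}$. Then $M_J,M_{J-1},\dots,M_0$ is a martingale, and

$$E_j:=\sum_x\pi_j(x)V(x+Q_{2^j})=\mathrm E(M_0-M_j)^2=\sum_{i<j}\mathrm E(M_i-M_{i+1})^2.$$

In particular, $E_j$ is nondecreasing and at most $B^2$. At scale $j$ we have

$$\sum_bp_2=2^d(E_{j+1}-E_j),\qquad\|M_j-M_{j+1}\|_{L^4}^2\le\sum_bp_4.\tag{6}$$

*(I) $E_{j_0}$ is small.* Join $y$ to $y+v$ by translates of one shortest lattice path. At each step of the path, a given pair of neighbours occurs for at most one $y$. Hence

$$\#\{y:\ y,y+v\in I,\ \mu_y\ne\mu_{y+v}\}\le|v|_1Ln^{d-1}.\tag{7}$$

With Lemma 6(a), this gives $E_j\le C_02^jL/n$ for $C_0=2^{d-1}dB^2$. Thus $E_{j_0}\le C_0\varepsilon$.

*(II) $E_{j+1}\le CE_j$ for $1\le j<J$.* Suppose that two cubes $S',S''$ of equal size share at least a fraction $2^{-d}$ of their sites. Comparing with the mean over their intersection shows that their means differ by at most $2^{d/2}(V(S')^{1/2}+V(S'')^{1/2})$. Consequently, if $S$ is the union of a bounded number of equal cubes $S_i$ connected by such overlaps, then

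$$V(S)\le C\sum_iV(S_i).\tag{8}$$

Apply this to $x+Q_{2^{j+1}}$ and the cubes $x+2^{j-1}e+Q_{2^j}$, $e\in\{0,1,2\}^d$. Summing over $x$ and using Lemma 6(b) proves the claim.

*(III) $E_J\ge c$.* Two independent uniform sites have different values with probability at least $a$, so $V(I)\ge a/2$. Cover $I$ by a bounded number of cubes in $I$ of side $m/2$, with consecutive corners at most $m/4$ apart. By (8), one of them has variance at least $c$. Hence at least $cN^2$ ordered pairs satisfy $\mu_y\ne\mu_{y'}$ and $|y-y'|_\infty<m/2$.

At most $4d\delta N^2$ pairs have a coordinate outside $[\delta n-1,n-\delta n]$. For a small constant $\delta\le1/16$, removing them leaves at least $cN^2$ pairs.

In one dimension, the number of intervals of $m$ sites containing two such points $y\le y'$ is

$$\min\{y+1,\ n-y',\ m-(y'-y),\ n-m+1\}\ge\delta n.$$

Every remaining pair therefore lies in at least $\delta^dN$ blocks of side $m$, each of weight at least $1/N$. This gives $E_J\ge cN^2\delta^d/(2m^{2d})\ge c$.

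*(IV) Choice of $t$.* Put $\varepsilon'=128B^2C_0\varepsilon$. For small $\varepsilon$, step (III) provides a first index $t+1$ with $E_{t+1}\ge\varepsilon'$. By (I), $t\ge j_0$, and by (II), $E_{t+1}\le C\varepsilon$. Both bounds on $\sum p_2$ now follow from (6).

Distinct values of $\mu$ differ by at least one, so $(\mu_y-\mu_{y'})^4\ge(\mu_y-\mu_{y'})^2$. Averaged over pairs in a block, the left side is at most $16$ times the fourth central moment, and the right side is twice the variance. Hence

$$\mathrm E(M_0-M_{t+1})^4\ge\varepsilon'/8,\qquad\text{while}\qquad\mathrm E(M_0-M_{j_0})^4\le B^2E_{j_0}\le\varepsilon'/128.$$

The triangle inequality gives $\|M_{j_0}-M_{t+1}\|_{L^4}\ge(\varepsilon'/128)^{1/4}$.

For martingale differences $\Delta_j$, the inequality of Burkholder (1973), followed by Minkowski's inequality, states that $\|\sum\Delta_j\|_{L^4}^2\le C\sum\|\Delta_j\|_{L^4}^2$. Together with (6), this proves the bound on $\sum p_4$. $\square$

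**Lemma 9.** For every $\mu$ and every $Y\in\mathcal G$, with $C$ depending only on $d$,

$$\mathrm E\hat u\le C(p_2+\nu),\qquad\mathrm E(p_4-\hat k)_+\le C\big(p_2+\nu+\sqrt{p_4\nu}\big).$$

*Proof.* The covariance matrix of $\sqrt\pi\,\zeta$ has Hilbert–Schmidt norm at most $\nu$, by Jensen's inequality. Moreover, $\hat r(v)$ is a quadratic form in $\sqrt\pi\,Z$ whose symmetric matrix has operator norm at most one. Thus $\hat r(v)-r(v)\tau(v)$ is the sum of three terms:

- a constant of modulus at most $p_2$;
- a centred normal variable with variance at most $4p_2\nu$;
- a centred Gaussian quadratic form with variance at most $2\nu^2$.

The fourth moments of the last two are at most $3$ and $15$ times their squared variances. Therefore

$$\|\hat r(v)-r(v)\tau(v)\|_{L^4}\le5(p_2+\nu).\tag{9}$$

At most $2^dN$ lags contribute to $\hat u$. The triangle inequality, Jensen's inequality and $u\le\nu$ give the first claim.

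For the second claim, the binomial formula for Hermite polynomials gives

$$W_4=p_4^2+\sum_{i=1}^4\binom4iR_i,\qquad R_i=\sum_x\pi(x)\theta(x)^{4-i}H_i(\zeta(x)).$$

By (3) and Hölder's inequality with respect to $\pi\otimes\pi$,

$$\mathrm ER_i^2\le24\,p_4^{4-i}\nu^i.\tag{10}$$

The claim is trivial if $p_4\le\nu$. Otherwise (10) yields $\mathrm E|W_4-p_4^2|\le Cp_4^{3/2}\nu^{1/2}$. By (2), $\hat k\ge(W_4)_+^{1/2}-\sqrt3|W_2|$, so

$$(p_4-\hat k)_+\le|W_4-p_4^2|/p_4+\sqrt3\,|W_2|.$$

Finally, $\mathrm E|W_2|$ is bounded by (9) with $v=0$. $\square$

*Proof of Theorem 7.* Take $t$ from Proposition 8, and put $P_4=\sum_{j=j_0}^t\sum_bp_4\ge c\sqrt\varepsilon g^2$. Since $\Lambda\le\varepsilon g^2$, Lemma 9 and the Cauchy–Schwarz inequality give

$$\mathrm E(P_4-A_t)_+\le C\big(\varepsilon g^2+\sqrt{P_4\varepsilon g^2}\big)\le C\varepsilon^{1/4}P_4.$$

They also give $\mathrm EU_t\le C\varepsilon g^2$ and $\mathrm EU_{J-1}\le Cg^2$. All these constants depend only on $d,a,B$.

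For small $c_0$, Markov's inequality shows that, with probability at least $1-\alpha$,

$$A_t\ge P_4/2,\qquad U_t\le C\varepsilon g^2/\alpha,\qquad U_{J-1}\le Cg^2/\alpha.$$

On this event $T^{Kur}\ge c\alpha\varepsilon^{-1/4}$, which exceeds $z$ if $c_0$ is small enough. $\square$

*Proof of Theorem 1(i).* Choose

$$z=(C_d/\alpha)^3,\qquad\varepsilon=c_0(\alpha/z)^4,\qquad j_0=\lfloor\log_2(\varepsilon n/L)\rfloor,$$

and reject if $T^{Kur}>z$. In the stated range of $L$ we have $1\le j_0<J$. Theorem 5 gives the level, so it remains to bound $\Lambda$.

With $l=2^j$, we can write $\zeta(x)=\sum_i\psi(i-x)Y_i$. The filter $\psi$ is supported in $Q_{2l}$ and satisfies

$$\sum_i\psi(i)=0,\qquad|\psi|\le l^{-d},\qquad\|\psi\|_1\le2,\qquad\|\psi\|_2^2=(1-2^{-d})l^{-d}.\tag{11}$$

Hence its Fourier transform obeys $|\hat\psi(\omega)|\le C\min(1,l|\omega|)$. Splitting at $|\omega|=1/l$ shows that $f_\zeta=|\hat\psi|^2f$ satisfies $\sup f_\zeta\le CRl^\beta$ and $r(0)=\int f_\zeta\le CRl^{\beta-d}$. By Lemma 6(a) and Parseval's identity,

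$$\nu^4\le\frac{2^d}N\,r(0)^2\int f_\zeta^2\le\frac{CR^4}{N}\,l^{4\beta-3d}.$$

Since $\beta<3d/4$, summation over the scales gives

$$\Lambda\le CR\,n^{-d/4}\,2^{j_0(\beta-3d/4)}.\tag{12}$$

For our $j_0$ this is at most $C\rho_\beta^2$, and Theorem 7 applies. $\square$

## 4. Lower bounds

Random signs on a fixed grid of blocks do not suffice for the lower bound, because their covariance is not stationary. We randomize the positions of the regions as well. The following proposition shows that the random positions cost no more than the random signs. Its second step is the second moment method (Ingster and Suslina, 2003) for mixtures of covariances, as used by Arias-Castro et al. (2018).

**Proposition 10.** Let $Y\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Let $\Phi$ be a random matrix, possibly with a random number of columns, that is a function of $K$ independent variables and is independent of $Y$. Put $S=\Sigma^{-1/2}\Phi\Phi^\top\Sigma^{-1/2}$. Suppose that, for some $\lambda\le1/2$:

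(a) $\Phi^\top\Sigma^{-1}\Phi\preceq\mathrm{diag}(\lambda_p)$, where the possibly random $\lambda_p$ satisfy $0<\lambda_p\le\lambda$ and $\sum_p\lambda_p\le K\lambda$;

(b) changing one of the $K$ variables changes $S$ by at most $\lambda$ in nuclear norm.

Let $\xi$ consist of independent uniform signs, independent of $(\Phi,Y)$. Then, for an absolute constant $C$,

$$\mathrm{TV}\big(\Phi\xi+Y,\ \mathcal N(0,\Sigma+\mathrm E\Phi\Phi^\top)\big)\le C\lambda^2\sqrt K.$$

*Proof.* We may assume $\Sigma=\mathrm{Id}$. We use the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\log(1+\chi^2)$.

*(I) Replacing signs by normal variables.* Condition on $\Phi$, and put $\Omega=\mathrm{diag}(\lambda_p)$. The matrix $P=\Phi\Omega^{-1/2}$ is a contraction. With independent standard normal vectors $W,W'$, the vector $\Phi\xi+Y$ has the law of

$$P(\Omega^{1/2}\xi+W)+(\mathrm{Id}-PP^\top)^{1/2}W'.$$

The same representation holds for standard normal $\xi$. It therefore suffices to compare the two product laws of $\Omega^{1/2}\xi+W$.

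For $\frac12\mathcal N(\sqrt x,1)+\frac12\mathcal N(-\sqrt x,1)$ relative to $\mathcal N(0,1+x)$, Gaussian integration gives

$$1+\chi^2=\frac{1+x}{\sqrt{1+2x}}\,e^{y-x}\cosh y,\qquad y=\frac{x(1+x)}{1+2x}.$$

Up to $O(x^4)$, the logarithms of the three factors are $x^2/2-x^3$, $-x^2+2x^3$ and $x^2/2-x^3$. Their sum is $O(x^4)$. The divergence between the product laws is thus at most $C\sum_p\lambda_p^4\le CK\lambda^4$.

*(II) Averaging the covariance.* It remains to compare the mixture of the laws $\mathcal N(0,\mathrm{Id}+S)$ with $\mathcal N(0,\mathrm{Id}+\mathrm ES)$. Put

$$\Delta=(\mathrm{Id}+\mathrm ES)^{-1/2}(S-\mathrm ES)(\mathrm{Id}+\mathrm ES)^{-1/2}.$$

By (a), its operator norm is at most $\lambda$ and its nuclear norm is at most $2K\lambda$. For an independent copy $\Delta'$, Gaussian integration gives

$$1+\chi^2=\mathrm E\det(\mathrm{Id}-\Delta\Delta')^{-1/2}\le e^{CK\lambda^4}\,\mathrm E\exp\big(\tfrac12\mathrm{tr}(\Delta\Delta')\big).$$

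Here we expanded the logarithm of the determinant and used $|\mathrm{tr}((\Delta\Delta')^k)|\le2K\lambda^{2k}$ for $k\ge2$.

Given $\Delta'$, the variable $\mathrm{tr}(\Delta\Delta')$ has mean zero. By (b), each of the $K$ variables changes it by at most $\lambda^2$. A centred function $F$ of $K$ independent variables with differences bounded by $\delta$ satisfies $\mathrm Ee^F\le e^{K\delta^2/8}$ (McDiarmid, 1989). Hence $\log(1+\chi^2)\le CK\lambda^4$. The triangle inequality completes the proof. $\square$

Put $w=\lceil2d\,3^dn/L\rceil$. Let $G\in\mathcal G$ be independent of $Y$, with autocovariance

$$\gamma_G(v)=h^2(2w-1)^{-d}\prod_{i=1}^d(w-|v_i|)_+.\tag{13}$$

This is a spatial moving average, and $\sum_v\gamma_G(v)\le h^2w^d$.

**Proposition 11.** Let $0\le\beta<1$, and let $Y\in\mathcal G$ have spectral density $f\ge|\omega|^{-\beta}/R$. There is $C=C(d,\beta,R)$ such that, for $C\le L\le n$ and $h\le\rho_\beta/C$, every test $\varphi$ satisfies

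$$\inf_{\mu\in\mathcal M(L,h)}\mathrm E\varphi(\mu+Y)\le\mathrm E\varphi(G+Y)+C(h/\rho_\beta)^4+CL^{-d}.$$

*Proof.* We use a lattice version of the hard-core process of Matérn (1960). Give the sites $p\in\mathbb Z^d$ independent uniform marks. Retain $p$ if its mark is strictly the smallest within $\ell_\infty$-distance $w-1$. This has probability $(2w-1)^{-d}$, and the cubes $p+Q_w$ of retained sites are disjoint. With independent signs $\xi_p$, define on $I$

$$\mu=h\sum_{p\text{ retained}}\xi_p\mathbf 1_{p+Q_w}=\Phi\xi,$$

where $\Phi$ has one column for each retained cube meeting $I$. The covariance of $\mu$ is exactly (13).

*(I) Membership in the class.* For large $L$ we have $w\le n$, and at most $(3n/w)^d$ retained cubes meet $I$. Each contributes at most $2dw^{d-1}$ boundary pairs, so Assumption 1(a) holds. Part (c) holds because the values lie in $\{0,\pm h\}$.

Each site has value $h$ with probability at least $2^{-d-1}$, and likewise for $-h$. Values at distance greater than $4w$ are independent. By Chebyshev's inequality, both values occupy at least $2^{-d-2}N\ge aN$ sites, except with probability $C(w/n)^d$. Hence $\mathrm P(\mu\notin\mathcal M(L,h))\le CL^{-d}$.

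*(II) The Gram matrix.* Let $q=\sum_pc_p\mathbf 1_{p+Q_w}$ be a finite combination of disjoint cubes in $\mathbb Z^d$, and let $q_I$ be its restriction to $I$. Let $\Sigma$ be the covariance matrix of $Y$ on $I$. By duality and the Cauchy–Schwarz inequality,

$$q_I^\top\Sigma^{-1}q_I=\sup_{0\ne y,\ \mathrm{supp}\,y\subset I}\frac{\langle y,q\rangle^2}{\int|\hat y|^2f}\le R\int|\omega|^\beta|\hat q|^2.$$

We claim that the last integral is at most $Cw^{d-\beta}\sum_pc_p^2$. For $\beta=0$ this is Parseval's identity. For $0<\beta<1$, use

$$|\omega|^\beta\le C\sum_{i=1}^d\sum_{k\ge1}k^{-1-\beta}|e^{\mathrm ik\omega_i}-1|^2,$$

which follows by keeping only the terms with $k\le\pi/|\omega_i|$.

Let $e_i$ be the $i$-th unit vector. The increment $q(x+ke_i)-q(x)$ vanishes if both sites lie in the same cube. Otherwise its square is at most $2q(x+ke_i)^2+2q(x)^2$. Therefore

$$\|q(\cdot+ke_i)-q\|_2^2\le4\min(k,w)\,w^{d-1}\sum_pc_p^2.$$

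Since $\sum_kk^{-1-\beta}\min(k,w)\le Cw^{1-\beta}$, the claim follows. Thus $\Phi^\top\Sigma^{-1}\Phi\preceq\lambda_0\mathrm{Id}$ with $\lambda_0=Ch^2w^{d-\beta}$.

*(III) Locality.* Group the marks by cubes of side $w$. The matrix $\Phi$ depends on at most $K=\lceil(5n/w)^d\rceil$ groups and has at most $K$ columns. Changing one group removes at most $3^d$ columns and adds at most $3^d$. Each column contributes to $S$ a rank-one matrix of trace at most $\lambda_0$.

Proposition 10 therefore applies with $\lambda=2\cdot3^d\lambda_0$, which is at most $1/2$ for $h\le\rho_\beta/C$. It gives

$$\mathrm{TV}(\mu+Y,G+Y)\le C(h^2w^{d-\beta})^2L^{d/2}\le C(h/\rho_\beta)^4.$$

Together with (I), this proves the proposition. $\square$

*Proof of Theorem 1(ii).* The field $G+Y$ belongs to $\mathcal G$, so $\mathrm E\varphi(G+Y)\le\alpha$. For $h=\rho_\beta/C$ and $L\ge C$, with $C$ large, the two error terms in Proposition 11 sum to less than $\alpha$. $\square$

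We will also use the following bound. If $\Sigma\succeq\mathrm{Id}$ and $\Gamma\succeq0$, then

$$\mathrm{TV}\big(\mathcal N(0,\Sigma+\Gamma),\mathcal N(0,\Sigma)\big)\le\|\Gamma\|_{HS}.\tag{14}$$

Indeed, $x-\log(1+x)\le x^2/2$ for $x\ge0$ shows that the Kullback–Leibler divergence is at most $\|\Gamma\|_{HS}^2/4$.

*Proof of Theorem 3.* Denote the tests by $\varphi_n$. Let $Y^{(0)}$ be standard white noise and $n_0=1$. Suppose that $Y^{(k-1)}$ has finite range and spectral density at least one.

Let $G_k$ be an independent field with covariance (13) for the parameters $(n_k,L_{n_k},h_{n_k})$, and put $Y^{(k)}=Y^{(k-1)}+G_k$. Note that $h_n^2w^d\to0$. By Proposition 11 and the assumed consistency under $Y^{(k-1)}$, we can choose $n_k>n_{k-1}$ so large that

$$\mathrm E\varphi_{n_k}(Y^{(k)})\ge1-1/k,\qquad\sum_v\gamma_{G_k}(v)\le2^{-k}n_{k-1}^{-d}.$$

The limit $Y=Y^{(0)}+\sum_kG_k$ belongs to $\mathcal G$ and satisfies $\sum_v|\gamma(v)|\le2$ and $1\le f\le2$. On the grid of side $n_k$, its covariance exceeds that of $Y^{(k)}$ by a positive semidefinite matrix of trace at most $2^{-k}$. By (14), $\mathrm E\varphi_{n_k}(Y)\ge1-1/k-2^{-k}$. $\square$

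## 5. Extensions

### 5.1. Known decay of the covariances

*Proof of Theorem 2(i).* Fields in $\mathcal G_s(R)$ have $f\le R$. If $(L/n)^s\ge L^{-d/4}$, Theorem 1(i) therefore suffices. Otherwise we use products of observations separated by a gap, in the spirit of the cut-off method of Görz and Fried (2025).

Let $l=\lfloor cn/L\rfloor\ge1$ and $\mathcal V=\{l,\dots,2l-1\}^d$. Let $P$ be the centring projection, and put

$$H^0_{xy}=\frac{\mathbf 1\{x-y\in\mathcal V\cup(-\mathcal V)\}}{2Nl^d},\qquad H=PH^0P,\qquad T^{Cov}=X^\top HX.$$

Both matrices have operator norm at most $1/N$ and squared Hilbert–Schmidt norm at most $1/(Nl^d)$. Their difference has rank at most two. Since $\|\Sigma\|_{op}\le R$,

$$|\mathrm EY^\top HY|\le Rl^{-d-s}+4R/N,\qquad\mathrm{Var}(Y^\top HY)\le2R^2/(Nl^d).$$

With $\delta=l^{-d-s}+(Nl^d)^{-1/2}$, there is thus a constant $C_1$ such that $\mathrm P(|Y^\top HY|>C_1\delta)\le\alpha/2$. Rejecting for $T^{Cov}>C_1\delta$ gives a test of level $\alpha$.

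Under the alternative, extend $\mu^\circ=P\mu$ by zero outside $I$. The extension has range at most $Bg$ and at most $(L+2d)n^{d-1}$ boundary pairs. The argument for (7) gives, for small $c$,

$$\mu^\top H\mu=V(I)-\frac1{2Nl^d}\sum_{v\in\mathcal V}\|\mu^\circ(\cdot+v)-\mu^\circ\|_2^2\ge\frac{ag^2}2-\frac{dB^2g^2l(L+2d)}n\ge\frac{ag^2}4.$$

The cross term $2\mu^\top HY$ has variance at most $4RB^2g^2/N$, and $1/N\le\delta$. By Chebyshev's inequality, the power is at least $1-\alpha$ once $g^2\ge C\delta$. In the present case $\delta\le C\tilde\rho_s^{\,2}$. $\square$

*Proof of Theorem 2(ii).* Let $Y$ be standard white noise and $h=c\tilde\rho_s\le\sqrt2\,c\rho_0$, with $c$ small. By Proposition 11, it suffices to show that $\mathrm E\varphi(G+Y)\le3\alpha/2$.

If $(L/n)^s\le L^{-d/2}$, then $h^2w^d\le Cc^2L^{-d/2}$. By (14),

$$\mathrm{TV}(G+Y,Y)\le C(Nh^4w^d)^{1/2}\le Cc^2\le\alpha/2,$$

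and $Y\in\mathcal G_s(R)$. In the remaining case,

$$\sum_v(1+|v|_\infty)^s\gamma_G(v)\le h^2w^{d+s}\le Cc^2\le1,$$

so $G+Y$ itself belongs to $\mathcal G_s(R)$. $\square$

For known white noise, the term $l^{-d-s}$ is absent from the upper bound, and the first case of the lower bound applies. This gives the comparison rate $(L/n)^{d/2}L^{-d/4}$ quoted earlier.

### 5.2. Unknown boundary length

**Corollary 12.** There is a test depending only on $n,d,\alpha$ that has level $\alpha$ on $\mathcal G$ and the following power. Under the noise conditions of Theorem 1(i), it rejects with probability at least $1-\alpha$ on $\mathcal M\big(L,C\rho_\beta(\log L)^{12+9d}\big)$, whenever $L\ge C$ and $L(\log L)^{24}\le n/C$.

*Proof.* Reject if, for some $1\le k<J$, the statistic with $j_0=J-k$ exceeds $z_k=(2C_dk^2/\alpha)^3$. By Theorem 5, the level is at most $\sum_k\alpha/(2k^2)\le\alpha$.

Theorem 7 applies with $\varepsilon_k=ck^{-24}$. Take the smallest $k\ge1$ with $2^{J-k}\le\varepsilon_kn/L$. Then $k\le C\log L$ and $2^{J-k}\ge cn/(L\log^{24}L)\ge2$. By (12), $\Lambda/\varepsilon_k\le C\rho_\beta^2(\log L)^{24+18d}$. $\square$

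### 5.3. Non-Gaussian data

**Assumption 2.** The field $Y$ is centred and strictly stationary, with $\mathrm EY_0^8<\infty$, $\sum_v\gamma(v)>0$ and

$$\sum_{v_2,\dots,v_q}|\mathrm{cum}(Y_0,Y_{v_2},\dots,Y_{v_q})|<\infty,\qquad q=2,\dots,8.$$

This covers linear fields whose coefficients are absolutely summable with nonzero sum and whose nondegenerate i.i.d. innovations have eight moments.

**Theorem 13.** Let Assumption 2 hold, and let $L\to\infty$ with $L=o(n^{4/7})$. If $C_d$ is chosen large enough, still depending only on $d$, the test of Theorem 1(i) has asymptotic level at most $\alpha$. For large $n$, its power is at least $1-\alpha$ on $\mathcal M(L,C\rho_0)$, where $C$ also depends on the law of $Y$.

The proof is in the appendix. Since Assumption 2 includes Gaussian fields, Theorem 3 shows that the order $\rho_0$ cannot be improved by tests that are asymptotically valid for all such noise and consistent in the sense of that theorem.

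## 6. Summary

For piecewise constant means satisfying Assumption 1, a test can be valid under every stationary Gaussian field and still detect small jumps. In the plane, with a spectral density bounded away from zero and infinity, this validity raises the detection threshold from $L^{1/2}/n$ to $L^{3/4}/n$. Fourth cumulants of block contrasts attain the latter rate, and they adapt to long memory with $\beta<\min(1,3d/4)$. A known polynomial bound on the covariance decay removes the loss for short boundaries and does not improve the rate for long ones.

The results concern rates. We have not optimized the constants or the logarithmic factor in Corollary 12, and we report no simulations. The critical value from Theorem 5 is conservative and would need sharper calibration for images of moderate size. Regions covering a vanishing fraction of the grid, such as an isolated road, are not covered.

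## Appendix A. Detailed proofs

*Proof of Lemma 6.* The weight $\pi_j$ is the $d$-fold product of

$$\varpi_j(y)=\frac{2^jq_j(y)}{m(n-m+1)},\qquad q_j(y)=\#\{0\le k<m/2^j:\ 0\le y-k2^j\le n-m\}.$$

Thus $\varpi_j\le1/(n-m+1)\le2/n$, which proves (a).

For (b), note that $\varpi_j(y)=\frac12\big(\varpi_{j+1}(y)+\varpi_{j+1}(y-2^j)\big)$. Hence both $\varpi_j(y)$ and $\varpi_j(y+2^j)$ are at least $\varpi_{j+1}(y)/2$. If $\varpi_{j+1}(y)>0$, then $y+2^{j-1}$ lies in $[0,n-2^j]$, where $q_j\ge1$. The shift by $2^{j-1}$ removes at most one admissible $k$, so

$$q_j(y+2^{j-1})\ge\max\{1,q_j(y)-1\}\ge q_j(y)/2.$$

Multiplying over the coordinates proves (b).

For (c), the Cauchy–Schwarz inequality gives $\tau\le1$ and $\tau(v)^2\le N\sum_x\pi(x)\pi(x+v)$. This proves $u\le\nu$.

Next, $\varpi_j\ge1/n$ on $[m-1,n-m]$, which contains more than $n/2$ integers. Therefore $\tau(v)\ge4^{-d}$ for $|v|_\infty\le n/4$. Split $I$ into at most $4^d$ boxes of $\ell_\infty$-diameter at most $n/4$. The kernel $r(x-y)^4$ is positive semidefinite, so $\nu^2$ is a seminorm of $\pi$. The triangle inequality over the boxes and (a) give

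$$\nu^2\le4^d\Big(\frac{2^d}N\sum_{|v|_\infty\le n/4}r(v)^4\Big)^{1/2}\le Cu^2.\qquad\square$$

*Proof of Theorem 13.* For $l=2^j$, put $\bar\nu_j=l^{-d}(l/n)^{d/4}$. Constants $C_Y$ may depend on the law of $Y$. All $o(\cdot)$ terms are uniform in $j\ge j_0$ unless stated otherwise. Note that $2^{j_0}/n^{3/7}\to\infty$ and $2^{j_0}/n\to0$.

*(I) Cumulants.* By multilinearity, (11) and Assumption 2, for $2\le q\le8$,

$$|\mathrm{cum}(\zeta(y_1),\dots,\zeta(y_q))|\le C_Yl^{-d(q-1)}.\tag{A.1}$$

To see this, sum one filter factor and bound the others by $l^{-d}$.

Now shift a nonempty proper subset of the $q$ arguments by a common vector, and sum the absolute cumulant over that vector. One shifted and one unshifted filter factor can then be summed. The result is at most $l^d$ times the bound in (A.1), after enlarging $C_Y$.

We combine these two bounds with the moment–cumulant formula (Leonov and Shiryaev, 1959). It writes a joint moment as the sum, over all partitions of the variables, of the products of the cumulants of the parts.

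*(II) The bound (10).* Expand $\mathrm EH_i(\zeta(x))H_i(\zeta(y))$ over partitions of $i$ copies of $\zeta(x)$ and $i$ copies of $\zeta(y)$. Singletons vanish. The generating function $e^{tz-t^2r(0)/2}$ of the $H_i$ shows that pairs within one group of copies are removed as well.

Consider a partition with $k\le i$ parts, at least one of which meets both groups. By (I), it contributes a function $\kappa(x-y)$ with

$$\sup|\kappa|\le C_Yl^{-d(2i-k)},\qquad\sum_v|\kappa(v)|\le C_Yl^{d-d(2i-k)}.$$

By Hölder's inequality and Lemma 6(a), its contribution to $\mathrm ER_i^2$ is at most

$$p_4^{4-i}\Big(\sum_{x,y}\pi(x)\pi(y)|\kappa(x-y)|^{4/i}\Big)^{i/4}\le C_Y\,p_4^{4-i}\,\bar\nu_j^{\,i}\,l^{-d(i-k)}.$$

A partition with no part meeting both groups exists only for $i=3$ and $i=4$. Its contribution is at most $C_Yp_4l^{-4d}$ and $C_Yl^{-6d}$, respectively. Because $l/n^{3/7}\to\infty$, we have $l^{-4d}=o(\bar\nu_j^3)$ and $l^{-6d}=o(\bar\nu_j^4)$.

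Thus (10) holds with $C_Y\bar\nu_j$ in place of $\nu$. The partitions with $k=i$ are exactly the Gaussian pairings, so under $\mathbb H_0$

$$\mathrm EW_4^2=24\nu^4+o(\bar\nu_j^4).\tag{A.2}$$

*(III) The bound (9).* By (11) and Lemma 6(a), the linear part of $\hat r(v)$ has the form $\sum_ic_iY_i$ with $\sum_ic_i^2\le Cp_2/N$. Summability of the second and fourth cumulants bounds its $L^4$-norm by $C_Y(p_2/N)^{1/2}\le C_Y(p_2\bar\nu_j)^{1/2}$.

The centred quadratic part is a sum of at most $N$ terms $\zeta(x)\zeta(x+v)-r(v)$, with weights at most $2^d/N$. In the expansion of its fourth moment, every surviving partition has at most four parts, and some part links two of the four factors. Summing over the site of one linked factor and using (I) bounds this moment by $C_Yl^{-4d}(l/n)^d=C_Y\bar\nu_j^4$.

Hence (9) also holds with $C_Y\bar\nu_j$ in place of $\nu$. Since $f$ is bounded, the calculation leading to (12) gives $u\le\nu\le C_Y\bar\nu_j$. Lemma 9 and Theorem 7 use the noise only through these bounds. They remain valid with $\Lambda$ replaced by $C_Y\sum_{j\ge j_0}\bar\nu_j\le C\rho_0^2$, which proves the power statement.

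*(IV) The level.* In this step, $c$ and $C$ depend only on $d$. Put $r_0(v)=\sum_i\psi(i)\psi(i+v)$, so that $r=\gamma*r_0$. We have $\|\psi(\cdot+v)-\psi\|_2^2\le C|v|_1l^{-d-1}$. This gives $r_0(v)\ge l^{-d}/4$ for $|v|_\infty\le cl$. With dominated convergence, it also gives

$$\sup_v|r(v)-f(0)r_0(v)|=o(l^{-d}).$$

Furthermore, $\sum_v|r(v)-f(0)r_0(v)|\le C_Y$ and $\sum_vr_0(v)^4\le4l^{-3d}$. It follows that $\nu\le(Cf(0)+o(1))\bar\nu_j$. By (2) and (A.2), under $\mathbb H_0$,

$$\mathrm EA_{J-1}\le(Cf(0)+o(1))\,\bar\nu_{j_0}.$$

At the finest scale $l=2^{j_0}$, step (III) gives $\|\hat r(v)-r(v)\tau(v)\|_{L^4}\le C_Y\bar\nu_{j_0}=o(l^{-d})$, uniformly in $v$. Keep only the lags $|v|_\infty\le cl$ in the definition of $\hat u$; on these lags $\tau\ge4^{-d}$. We obtain $U_{j_0}\ge cf(0)\bar\nu_{j_0}$ with probability tending to one.

Since $T^{Kur}\le A_{J-1}/U_{j_0}$, Markov's inequality yields $\limsup\mathrm P(T^{Kur}>z)\le C/z$. For $z=(C_d/\alpha)^3$ and $C_d\ge C$, this is at most $\alpha$. $\square$
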